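# The Complexity of Learning Graph Laplacians with Monotone Topology Properties

Claude

*Autonomous unpublished manuscript*

*Abstract*—Maximum likelihood estimation of a generalized graph Laplacian is a convex problem, and it stays tractable when the graph must be a forest. Pavez, Egilmez and Ortega posed it under general monotone topology constraints. We determine its complexity for every monotone property that is preserved when two graphs are glued at a vertex. If the property allows one cycle of length at least four and excludes at least one graph, then approximating the optimal cost on $n$ vertices within an additive error $n^{1-\gamma}$ is NP-hard for every $\gamma>0$. This holds for covariance matrices with condition number at most four. The bound is nearly sharp, since a maximum spanning forest always has error below $n\log 2$. All remaining properties of this kind admit polynomial time algorithms. Hardness holds even when maximum weight subgraphs with the property are easy to find, because our reductions use the interaction between edges in the likelihood. We also show that sparsity and degree constraints are NP-hard, and give an exact algorithm for infinitely many families with cycles that are not closed under gluing.

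## I. INTRODUCTION

Many methods for processing signals on graphs need a graph of a particular shape. Two channel filter banks use bipartite graphs, several multiresolution transforms use trees, and fast inference uses graphs of small treewidth. When the graph is learned from data, one would like the best graph of the required shape.

A generalized graph Laplacian (GGL) is a symmetric matrix with nonpositive off-diagonal entries. Positive definite GGL matrices are the precision matrices of attractive Gaussian Markov random fields. We denote their set by $\mathbb L_n^+$, and the graph of nonzero off-diagonal entries of $L$ by $\mathcal G(L)$. Pavez, Egilmez and Ortega [1] introduced the following problem.

**Problem 1.** Fix a graph family $\mathcal F$. Given a covariance matrix $S$, solve
$$\mathrm{OPT}(S)=\min\{\mathcal J(L): L\in\mathbb L_n^+,\ \mathcal G(L)\in\mathcal F\},\qquad \mathcal J(L)=-\log\det L+\operatorname{tr}(SL).$$

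They observed that the constraint is usually non-convex. Their method selects a maximum weight subgraph in $\mathcal F$ and then fits its weights, and its error bound depends on the unknown optimum. Non-convexity alone does not decide the complexity, since forests can be learned exactly. This leaves open which topologies can be learned, and what accuracy is possible for the others.

We answer these questions for all monotone families closed under gluing at a vertex. This closure is natural here because the likelihood factorizes at a cut vertex. There are uncountably many such families. They include $k$-partite graphs, planar and outerplanar graphs, cacti, graphs of bounded treewidth or arboricity, graphs of large girth, and $H$-free graphs for every 2-connected $H$.

First, we show that Problem 1 can force any feasible set of edges and impose a controlled quadratic objective on further edges (Theorem 2).

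Second, we use this to prove the main result (Theorem 1): every such family that contains a cycle of length at least four is hard, unless it contains all graphs. In particular, solving the subgraph selection step of [1] exactly is not enough. Unions of two forests form a matroid, so that step is polynomial for them, yet Problem 1 is hard.

Third, we give algorithms for the remaining families. We also solve Problem 1 when each component may contain one cycle, with length in a fixed finite set (Theorem 3). Hence the gluing hypothesis cannot be dropped.

Finally, we treat the sparsity, degree and connectivity constraints of [1].

Section II reviews related work, and Section III states the main result. Section IV analyzes the cost function, and Section V proves hardness. Sections VI and VII cover the algorithms and the other families. Section VIII concludes.

## II. RELATED WORK

### A. Estimation of attractive Gaussian models

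The convex problem without topology constraints is studied in [2]–[4]. For trees, the method of [1] agrees with the Chow-Liu algorithm [5]. Later methods impose structure through spectral constraints [6] or spectral sparsification [7], without a guarantee of global optimality. The decomposition of the estimator at bridges is used in [8]. We know of no earlier classification of the complexity of Problem 1.

### B. Hardness of structure learning

Maximum likelihood learning of discrete models is NP-hard for paths [9] and for bounded treewidth [10]. These results concern chordal graphs, on which the likelihood is a sum of clique terms. Our families need not contain any chordal graph other than forests. From [10] we take the idea of encoding weights in a small perturbation of a simple distribution. We perturb a dependent distribution, which produces interactions between edges.

### C. Edge deletion problems

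Yannakakis [11] asked for which properties a largest subgraph is hard to find. Hardness is known for $H$-free graphs when $H$ is 3-connected [12], not bipartite [13], or a forest other than a star forest [14]. The classification of monotone properties is posed as an open problem in [14]. We do not settle that problem, since the boundary for the likelihood is different. Gluing copies of a minimal forbidden graph at a vertex is an idea of Lewis and Yannakakis [15].

## III. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graph theoretic background

Graphs are finite and simple. Families are closed under isomorphism and contain the edgeless graphs. The length of a path is its number of edges.

**Definition 1.** A family is *monotone* if it is closed under taking subgraphs. It is a *block family* if, in addition, the union of two members that share at most one vertex is a member.

A *triangular cactus* is a graph whose blocks are vertices, edges or triangles.

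**Definition 2.** An *$\ell$-ear* between two vertices is a path of length $\ell$ joining them whose inner vertices are new. The graph $\Theta(t,\ell)$ consists of two vertices, its *poles*, and $t$ such ears. A length $\ell$ is *repeatable* if $\Theta(t,\ell)\in\mathcal F$ for every $t$.

### B. Likelihood gain

Throughout, $S\succ0$. Put $r_{ij}=s_{ij}/\sqrt{s_{ii}s_{jj}}$, and let $\mathbb L_n^+(E)$ be the matrices in $\mathbb L_n^+$ with no edges outside $E$. The *gain* of $E$ is
$$f(E)=\min_{\mathbb L_n^+(\emptyset)}\mathcal J-\min_{\mathbb L_n^+(E)}\mathcal J .$$
The gain is invariant under diagonal scaling, so when studying it we assume $s_{ii}=1$. The KKT conditions [1], [2] say that $L\in\mathbb L_n^+(E)$ is optimal exactly when
$$(L^{-1})_{ii}=1,\qquad (L^{-1})_{ij}\ge r_{ij}\ \text{ for } ij\in E,\ \text{ with equality if } l_{ij}<0. \tag{1}$$
In that case $f(E)=\log\det L$. A single edge has gain $\omega_e=-\log(1-\max(r_e,0)^2)$.

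**Lemma 1.** *If $E'$ and $E''$ share at most one vertex, then $f(E'\cup E'')=f(E')+f(E'')$.*

*Proof.* Let $L',L''$ be optimal on the two vertex sets, and let $x$ be the common vertex. Couple the two Gaussian vectors so that they are independent given coordinate $x$. The joint precision matrix is $L'+L''-e_xe_x^T$, after padding with zeros. It satisfies (1) and has determinant $\det L'\det L''$. If there is no common vertex, take the direct sum. □

### C. Main result

**Definition 3.** A family is *tractable* if, for rational $S$ and $\eta>0$, a feasible $L$ with $\mathcal J(L)\le \mathrm{OPT}(S)+\eta$ can be found in time polynomial in the input length and $\log(1/\eta)$. It is *hard* if, for every $\gamma>0$, approximating $\mathrm{OPT}(S)$ within $n^{1-\gamma}$ is NP-hard, even when the eigenvalues of $S$ lie in $[1/2,2]$.

For a hard family, finding a feasible matrix with that error is also NP-hard.

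**Theorem 1.** *Let $\mathcal F$ be a block family.*

1. *If $\mathcal F$ contains a cycle of length at least four and is not the family of all graphs, then $\mathcal F$ is hard.*
2. *Otherwise $\mathcal F$ is tractable. In this case it consists of the edgeless graphs, the forests, the triangular cacti, or all graphs.*

No membership test for $\mathcal F$ is assumed. Each reduction depends on only finitely many constants determined by $\mathcal F$.

## IV. ANALYSIS OF THE COST FUNCTION

### A. Templates

**Definition 4.** A *template* on a set $V$ of $n$ vertices consists of:

- a set $E_0$ of *fixed* edges, with $(V,E_0)\in\mathcal F$;
- a disjoint set $E_1$ of $m$ *optional* edges, with weights $c_e\in[1/2,2]$ whose squares are rational;
- a rational matrix $\Sigma=(\sigma_{ij})$ with $\|\Sigma-I\|_2\le1/4$ and $\Sigma^{-1}\in\mathbb L_n^+(E_0)$.

A set $A\subset E_1$ is *feasible* if $(V,E_0\cup A)\in\mathcal F$.

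Equip symmetric matrices with the Fisher inner product $\langle Y,Z\rangle=\frac12\operatorname{tr}(\Sigma Y\Sigma Z)$ and its norm $\|\cdot\|$. For $U_{ij}=e_ie_j^T+e_je_i^T$ we have
$$\langle U_{ij},U_{kl}\rangle=\sigma_{ik}\sigma_{jl}+\sigma_{il}\sigma_{jk}. \tag{2}$$
Let $\mathcal U$ be the span of the diagonal matrices and of the $U_e$ with $e\in E_0$. For $e\in E_1$, let $\tilde U_e$ be the component of $U_e$ orthogonal to $\mathcal U$. The *interaction* of two distinct optional edges, and the *score* of $A\subset E_1$, are
$$\kappa_{ee'}=\frac{\langle\tilde U_e,\tilde U_{e'}\rangle}{\|\tilde U_e\|\,\|\tilde U_{e'}\|},\qquad \Phi(A)=\sum_{e\in A}c_e^2-2\sum_{\{e,e'\}\subset A}\kappa_{ee'}c_ec_{e'} .$$
Write $\bar\kappa=\max|\kappa_{ee'}|$, and let $\Phi^*$ be the largest score of a feasible set.

**Theorem 2.** *Let $\mathcal F$ be monotone. Given a template with $m\bar\kappa\le1/8$ and a rational $\tau\in(0,1)$, one can compute in polynomial time rational matrices $S,L_0$ and a number $\varepsilon=\Omega(\tau^2n^{-12})$ such that the eigenvalues of $S$ lie in $[1/2,2]$ and*
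$$\left|\frac{\mathcal J(L_0)-\mathrm{OPT}(S)}{\varepsilon^2}-\Phi^*\right|\le\tau+5m^3\bar\kappa^2 .$$

*Proof.* See Appendix A. □

**Corollary 1.** *Let $\mathcal F$ be monotone and closed under disjoint unions. Suppose that instances of an NP-complete problem can be mapped in polynomial time to a template, a threshold $\theta$ and an inverse polynomial gap $g\le1$, with $m^3\bar\kappa^2\le g/100$. Suppose that $\Phi^*\ge\theta$ on yes-instances and $\Phi^*\le\theta-g$ on no-instances. Then $\mathcal F$ is hard.*

*Proof.* Apply Theorem 2 with $\tau=g/10$. The values of $\mathrm{OPT}(S)$ in the two cases are separated by a computable interval of length at least $\varepsilon^2g/2$.

Now take the direct sum of $t$ copies of $S$. Setting to zero the entries of $L$ between different copies preserves feasibility and the trace term. By Fischer's inequality it does not decrease $\det L$. The optimum for the direct sum is therefore $t\,\mathrm{OPT}(S)$. A polynomially large $t$ gives $t\varepsilon^2g/2>3(tn)^{1-\gamma}$. □

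### B. Computing interactions

Call a vertex *free* if its row in $\Sigma$ equals its row in $I$. An optional edge $zp$ is *plain at $z$* if $z$ is free and $\sigma_{pw}=0$ for every fixed edge $zw$.

**Lemma 2.**

1. *Let $e=zp$ be plain at $z$. Then $\kappa_{ee'}=0$ whenever $z\notin e'$. If $e'=zp'$ is also plain at $z$, then $\kappa_{ee'}=\sigma_{pp'}/\sqrt{\sigma_{pp}\sigma_{p'p'}}$.*
2. *Let $V=V'\cup V''$ with $V'\cap V''=\{x\}$, and let every fixed edge lie in $V'$ or in $V''$. If $e\subset V'$ and $e'\subset V''$, then $\kappa_{ee'}=0$.*

*Proof.* In part 1, formula (2) shows that $U_e\perp\mathcal U$. Thus $\tilde U_e=U_e$ and $\langle\tilde U_e,\tilde U_{e'}\rangle=\langle U_e,U_{e'}\rangle$. Apply (2) again.

For part 2, let $X\sim\mathcal N(0,\Sigma)$, so that $\langle Y,Z\rangle=\frac14\operatorname{Cov}(X^TYX,X^TZX)$. Let $Y$ be the component of $U_e$ orthogonal to the matrices of $\mathcal U$ supported on $V'$. The conditional mean of $X^TYX$ given $X_x$ is an affine function of $X_x^2$. It is constant, because $Y\perp U_{xx}$. The vectors $X_{V'}$ and $X_{V''}$ are independent given $X_x$, so $Y$ is orthogonal to every matrix supported on $V''$. Hence $Y=\tilde U_e$ and $\langle\tilde U_e,\tilde U_{e'}\rangle=\langle Y,U_{e'}\rangle=0$. □

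We use three choices of $\Sigma$:

- The identity, for which all interactions vanish.
- A *forest model*. Assign correlations in $(0,\rho]$ to the edges of a subforest of $E_0$. Let $\sigma_{uv}$ be their product along the path from $u$ to $v$, or zero if there is no such path. The inverse is a GGL on that forest [1, Theorem 3].
- The matrix $(I-\rho W)^{-1}$, where $W$ is the adjacency matrix of a subgraph of $E_0$ with maximum degree three.

In each reduction, $1/\rho$ is a sufficiently large polynomial in the instance size. Either $\bar\kappa=0$, or $\bar\kappa=O(\rho)$ and the gap is at least $\bar\kappa$ divided by a polynomial that does not depend on $\rho$. The smallness conditions of Definition 4 and Corollary 1 then hold.

## V. ANALYSIS OF BLOCK FAMILIES

In this section $\mathcal F$ is a block family. We use the NP-completeness of maximum cut, three-dimensional matching, exact cover by 3-sets, and independent set in cubic graphs [16].

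For a cubic graph $B$ on $N$ vertices, let $\alpha(B)$ be its independence number and $e(I)$ the number of edges inside a vertex set $I$. Deleting one endpoint of each such edge shows that
$$\max_I\,\big(|I|-2e(I)\big)=\alpha(B). \tag{3}$$

### A. Families with a repeatable length

We first show that a family which is not hard must be closed under adding ears.

**Lemma 3.** *Suppose that $\mathcal F$ is not hard and that $\ell\ge3$ is repeatable. Let $G\in\mathcal F$ contain a path $\pi$ of length $\ell$ from $u$ to $x$. Then $G$ stays in $\mathcal F$ after adding any number of $\ell$-ears between $u$ and $x$.*

*Proof.* Suppose not. The path $\pi$ accepts any number of ears, since $\ell$ is repeatable. Add the other edges of $G$ one at a time. At some step a graph $G'$ accepts any number of ears, while $G'+a$ accepts a largest number $t\ge0$. Let $D$ be $G'$ with $t$ ears added. Then
$$D+a\in\mathcal F,\qquad D+\text{three ears}\in\mathcal F,\qquad D+a+\text{one ear}\notin\mathcal F. \tag{4}$$

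Given a cubic graph $B$, take a copy $D_i$ of $D$ for each vertex $i$, and identify all copies of $x$. For each edge $ij$ of $B$, attach at $x$ a path of length $\ell-1$ with far end $z_{ij}$. These are the fixed edges. Use the forest model with correlation $\rho$ on every edge of the copies of $\pi$, and put $\kappa=\rho^{2\ell}$. The optional edges are the copies $a_i$, with $c^2=3-\kappa$, and the edges $u_iz_{ij}$, with $c=1$.

Since $\ell\ge3$, the vertex $z_{ij}$ and its fixed neighbor are free. By Lemma 2, the edges $u_iz_{ij}$ and $u_jz_{ij}$ have interaction $\kappa$, and all other interactions vanish.

Let $A$ be feasible, and let $I$ be the set of $i$ for which $A$ contains all three edges $u_iz_{ij}$. By (4), the edge $a_i$ excludes each of these three edges. An index outside $I$ therefore contributes at most $3-\kappa$, and
$$\Phi(A)\le(3-\kappa)N+\kappa\big(|I|-2e(I)\big).$$
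Conversely, for an independent set $I$, choose the three edges for $i\in I$ and $a_i$ for $i\notin I$. The resulting graph consists of paths and of the first two graphs in (4), glued at $x$. It lies in $\mathcal F$ and attains the bound. Thus $\Phi^*=(3-\kappa)N+\kappa\alpha(B)$ by (3). Corollary 1 shows that $\mathcal F$ is hard, a contradiction. □

**Proposition 1.** *If some $\ell_0\ge3$ is repeatable and $\mathcal F$ is not the family of all graphs, then $\mathcal F$ is hard.*

*Proof.* Suppose that $\mathcal F$ is not hard.

*Step 1: long ears can be added.* Let $\ell\ge3$ be repeatable, and let $G\in\mathcal F$ contain a path of length $d\le\ell$ from $u$ to $v$. Attach at $v$ a path of length $\ell-d$. By Lemma 3 we may join its far end to $u$ by an $\ell$-ear. Together these form a $(2\ell-d)$-ear between $u$ and $v$, and the operation can be repeated.

Taking $d=\ell-1$ shows that $\ell+1$ is repeatable. Hence every $\ell\ge\ell_0$ is repeatable. Taking $\ell=(h+d)/2$ now gives the following property.

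(E) If two vertices of $G\in\mathcal F$ are joined by a path of length $d$, then $G$ stays in $\mathcal F$ after adding an $h$-ear between them, for every $h\ge\max(d,2\ell_0)$ with $h\equiv d \pmod 2$.

*Step 2: a reduction from a forbidden graph.* Let $H\notin\mathcal F$ be minimal under taking subgraphs. Since $\mathcal F$ is a block family containing an edge, $H$ is 2-connected. Choose distinct edges $a=xv$ and $b$ of $H$, and an integer $h\ge2$.

Given a cubic graph $B$, take a copy $H_i-a_i-b_i$ of $H-a-b$ for each vertex $i$, and identify the copies of $x$. Join $v_i$ to $v_j$ by an $h$-ear for each edge $ij$ of $B$. These are the fixed edges, and the $a_i,b_i$ are optional. Call $(H,a,b,h)$ *good* if, for every $B$, every choice of one edge from each pair $\{a_i,b_i\}$ is feasible. A feasible set never contains both edges of a pair.

Suppose that a good choice exists. Let $W$ be the adjacency matrix of the ears, and put $\Sigma=(I-\rho W)^{-1}$ and $\kappa=\rho^h$. All vertices of $H_i$ other than $v_i$ are free, so $a_i$ is plain at $x$. The edge $b_i$ has an endpoint outside $\{x,v_i\}$. It is plain at that endpoint, which lies on no other optional edge, so $b_i$ has no interactions. Lemma 2 and the expansion $\Sigma=\sum_k\rho^kW^k$ give
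$$\kappa_{a_ia_j}=\kappa\big(\mathbf 1_{ij\in B}+O(\rho)\big).$$
Set $c_{b_i}=1$ and $c_{a_i}^2=1+\kappa$. With $I=\{i:a_i\in A\}$,
$$\Phi(A)=|A|+\kappa\big(|I|-2e(I)\big)+O(N^2\kappa\rho).$$
Thus $\Phi^*=N+\kappa\alpha(B)+O(N^2\kappa\rho)$, which makes $\mathcal F$ hard. So no good choice exists.

*Step 3: the minimal forbidden graphs.* Suppose that some minimal $H$ is not a cycle. Choose a cycle $C$ in $H$, an edge $a$ on $C$ and an edge $b$ outside $C$. Any two vertices $v_i,v_j$ are then joined through $x$ by a fixed path of length $2(|C|-1)$. Copies of $H-a$ and $H-b$ glued at $x$ form a member of $\mathcal F$. By (E), every large even $h$ is good, a contradiction.

Hence all minimal forbidden graphs are cycles, and membership in $\mathcal F$ depends only on the cycle lengths that occur. All even lengths at least $2\ell_0$ are allowed, by Step 1.

Suppose that an odd cycle $C$ is allowed. Apply (E) to two adjacent vertices of $C$, with $d=|C|-1$. This shows that all large odd lengths are allowed as well. In the construction of Step 2, each cycle either lies in one copy of $H$ minus an edge or traverses a whole ear. So every large $h$ is good, again a contradiction.

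Thus all members of $\mathcal F$ are bipartite, and $\mathcal F$ contains every bipartite graph of girth at least $2\ell_0$. Given any graph $B$ with $M$ edges, replace each edge by a path of a fixed odd length $h\ge\ell_0$. Make all edges optional, with $c=1$ and $\Sigma=I$. The feasible sets are the bipartite subgraphs, so $\Phi^*=(h-1)M+\operatorname{maxcut}(B)$. This makes $\mathcal F$ hard, the final contradiction. □

### B. Families without a repeatable length

We now use the following problem.

**Problem 2.** There are $M$ machines and $2M$ jobs. The jobs have labels $\lambda_j\in\{\pm1,\pm2\}$ that sum to zero. A bipartite graph joins machines to jobs, and two machines have at most one common neighbor. Decide whether the jobs can be assigned to adjacent machines so that each machine receives two jobs with opposite labels.

Problem 2 is NP-complete (Appendix B).

A *piece* is a graph with two distinct marked vertices, its *root* and its *port*. Let $Q$ be a piece whose port is not adjacent to its root. Let $P_+,P_-$ be pieces in which a path joins the port to the root.

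For an instance of Problem 2, take a copy of $Q$ for each machine and a copy of $P_+$ or $P_-$ for each job, according to the sign of its label. Identify all roots. These are the fixed edges. An optional edge joins the ports of each adjacent machine and job.

**Lemma 4.** *The family $\mathcal F$ is hard if the following conditions hold.*

1. *The graph obtained by identifying the roots of $Q,P_+,P_-$ and joining the port of $Q$ to the other two ports is in $\mathcal F$.*
2. *In every instance, a feasible set has at most $2M$ edges, with equality only if each job has exactly one edge.*

*Proof.* Choose paths from root to port in $P_\pm$, of lengths $d_\pm$. Use the forest model on their copies, with edge correlation $\rho^{d_-}$ in positive jobs and $\rho^{d_+}$ in negative jobs. Any two job ports then have correlation $\kappa=\rho^{2d_+d_-}$. Each optional edge is plain at its machine. Two edges therefore have interaction $\kappa$ if they share a machine, and zero otherwise.

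Give each edge at job $j$ the weight $c_j=1+\zeta\lambda_j$, where $\zeta=1/(100M)$. A set with fewer than $2M$ edges has score at most $(2M-1)(1+2\zeta)^2\le2M-0.9$.

For a feasible set with $2M$ edges, let $y_v$ be the sum of the weights at machine $v$. Since $\sum_vy_v=2M$,
$$\Phi(A)=\theta-\kappa\sum_v(y_v-2)^2,\qquad \theta=(1+\kappa)\sum_jc_j^2-4\kappa M\ge2M-0.1 .$$
Each $y_v-2$ is an integer multiple of $\zeta$. It vanishes exactly when $v$ has two jobs with opposite labels. Every solution of Problem 2 is feasible, by condition 1 and gluing. Hence $\Phi^*=\theta$ on yes-instances and $\Phi^*\le\theta-\kappa\zeta^2$ on no-instances. □

**Proposition 2.** *If $\mathcal F$ contains a cycle of length at least four and no $\ell\ge3$ is repeatable, then $\mathcal F$ is hard.*

*Proof.* *Case 1: $\mathcal F$ contains a cycle of even length $2\ell\ge6$.* Write $\Theta_s=\Theta(s,\ell)$, with its poles as root and port. Let $t\ge2$ be largest with $\Theta_t\in\mathcal F$. Let $P$ be a path of length $\ell-1$ from root to port. Form $\Gamma$ by identifying the roots of $P$ and of two copies of $\Theta_{t-1}$, and joining the port of $P$ to the other two ports.

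If $\Gamma\in\mathcal F$, apply Lemma 4 with $Q=P$ and $P_\pm=\Theta_{t-1}$. The graph in condition 1 is $\Gamma$. A job with two edges creates $\Theta_{t+1}$, which gives condition 2.

If $\Gamma\notin\mathcal F$, take $Q=\Theta_{t-2}$ and $P_\pm=P$. The graph in condition 1 is $\Theta_t$. A machine with three edges creates $\Theta_{t+1}$. So a feasible set has at most $2M$ edges, and at equality every machine has two. If two such machines shared a job, their other jobs would be distinct and the graph would contain $\Gamma$. This gives condition 2.

From now on $\mathcal F$ has no even cycle of length six or more.

*Case 2: $C_4\in\mathcal F$ and $K_{2,3}\notin\mathcal F$.* Take $\ell=t=2$ above. The graph $\Gamma$ contains $C_6$, so $\Gamma\notin\mathcal F$, and the second argument of Case 1 applies unchanged.

*Case 3: $K_{2,3}\in\mathcal F$.* Take an instance of exact cover with $3q$ elements and $M$ triples, any two of which share at most one element. This version is NP-complete (Appendix B). Join a vertex $x$ to every element by a fixed edge. Join a new vertex for each triple to its three elements by optional edges. Set $c=1$ and $\Sigma=I$.

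In a feasible set, the triple vertices of degree at least two have disjoint neighborhoods, since otherwise there is a $C_6$ through $x$. Summing over these vertices,
$$|A|\le M+\sum(\deg v-1)\le M+\tfrac23\cdot3q ,$$
and equality yields an exact cover. Conversely, an exact cover gives $q$ copies of $K_{2,3}$ glued at $x$, and each other triple adds one pendant edge. So $\Phi^*=M+2q$ exactly when a cover exists.

*Case 4: $\mathcal F$ has no even cycle.* Then it contains a cycle of length $2d+3$ with $d\ge1$. Let $Q$ consist of two isolated vertices, and let $P_+,P_-$ be paths of lengths $d$ and $d+1$. Condition 1 of Lemma 4 holds.

Two jobs of the same sign at one machine create an even cycle. So each machine has at most one job of each sign. If two machines with two jobs each shared a job, their other jobs would be distinct and of the same sign. This creates a cycle of length $2d+4$ or $2d+6$. Condition 2 follows. □

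### C. Proof of Theorem 1

Part 1 follows from Propositions 1 and 2.

For part 2, every 2-connected graph with at least four vertices has a cycle of length at least four. A block family without such cycles therefore consists of the edgeless graphs, the forests, or the triangular cacti. The first case is immediate. By Lemma 1, the second is solved by a maximum spanning forest for the weights $\omega_e$ [1], [5]. The third is Proposition 3 below.

For the family of all graphs the problem is convex. At the optimum, $\operatorname{tr}(SL)=n$ and $\operatorname{tr}L^{-1}=\operatorname{tr}S$. The eigenvalues of $L$ thus lie between $1/\operatorname{tr}S$ and $n/\lambda_{\min}(S)$, and the ellipsoid method runs in polynomial time. The same argument fits the weights on any given edge set. □

## VI. GRAPH TOPOLOGY INFERENCE

### A. Triangular cacti

The next result applies a known connection between triangular cacti and matroid parity [17], [18]. We use the theorem of Iwata and Kobayashi [19]: given weighted pairs of vectors over a fixed finite field, a maximum weight set of pairs whose vectors are linearly independent can be found in polynomial time.

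**Proposition 3.** *The triangular cacti are tractable.*

*Proof.* Work over $\mathrm{GF}(2)$. Represent a triangle $ijk$ by the pair $e_i+e_j,\ e_i+e_k$, weighted by its gain. Represent an edge $ij$ by $e_i+e_j$ and a new coordinate vector, with weight $\omega_{ij}$. A set of pairs is independent exactly when its edges and triangles are the nontrivial blocks of a triangular cactus. By Lemma 1, its weight is the gain of that graph. It suffices to compute each weight within $\eta/(4n)$. □

### B. Graphs with one cycle per component

For a finite set $\Lambda$ of lengths, let $\mathcal P_\Lambda$ be the family of graphs in which each component has at most one cycle and all cycle lengths lie in $\Lambda$. This family is monotone and closed under disjoint unions. It allows linearly many disjoint cycles, so the cycles of an optimum cannot be found by enumeration. We use the following consequence of the sign constraints, whose proof adapts [20, Theorems 5.1 and 7.2].

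**Lemma 5.** $f(E\cup\{e\})\le f(E)+\omega_e$.

*Proof.* Let $L$ be optimal for $E\cup\{e\}$. We may assume $w=-l_e>0$. By (1), the $2\times2$ block of $L^{-1}$ on $e$ equals the block $R$ of $S$, whose off-diagonal entry is $r=r_e$.

The Schur complement $R^{-1}$ is entrywise at most the block of $L$ on $e$, because inverses of positive definite GGL matrices are nonnegative. Hence $s=w(1-r^2)/r\in(0,1]$. Add $s(I-R^{-1})$ to that block of $L$. This removes the edge $e$ and changes the Schur complement to $(1-s)R^{-1}+sI\succ0$. By convexity, the cost increases by at most $-s\log\det R\le\omega_e$. □

**Theorem 3.** *For every finite $\Lambda$, the family $\mathcal P_\Lambda$ is tractable.*

*Proof.* Run Kruskal's algorithm on the complete graph, in order of decreasing $r_e$. Its components, which we call *clusters*, form a binary tree. Let $\omega_K$ be the gain of the edge that merges the children $K',K''$ of a cluster $K$. For a cycle $C$, let $K(C)$ be the cluster that contains $C$ when the last edge of $C$ is examined.

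Take an optimal graph with as few cycles as possible. Let $C$ be one of its cycles, with last edge $e$. If $K(C)$ is not contained in the component of $C$, then some edge $e'$ preceding $e$ leaves that component. Replacing $e$ by $e'$ stays in $\mathcal P_\Lambda$ and removes a cycle. By Lemmas 1 and 5 it does not decrease the gain, a contradiction. Hence the clusters $K(C)$ of different cycles are disjoint.

Given vertex-disjoint cycles $C_1,\dots,C_p$, the best remaining edges form a maximum spanning tree after contracting $\bigcup_iC_i$ to one vertex. On the contracted graph, Kruskal's algorithm keeps the merging edge of $K$ unless both children meet $\bigcup_iC_i$. The total gain is therefore
$$\sum_K\omega_K+\sum_if(C_i)-\sum_{K:\ K',K''\text{ both meet }\bigcup_iC_i}\omega_K . \tag{5}$$

Let $g(C)$ be the contribution of the last two terms for the single cycle $C$. Put $\varphi=-\infty$ on singletons and
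$$\varphi(K)=\max\Big\{\max_{C\subset K,\ |C|\in\Lambda}g(C),\ \ \varphi(K'),\ \ \varphi(K''),\ \ \varphi(K')+\varphi(K'')-\omega_K\Big\}.$$
Every finite value of this recursion is realized in (5) by vertex-disjoint cycles. The recursion also covers every nonempty collection of cycles with disjoint clusters $K(C)$. The optimal gain is thus $\sum_K\omega_K+\max(0,\varphi(V))$.

There are $O(n^{\max\Lambda})$ candidate cycles. Their gains can be computed to any required accuracy in polynomial time. □

### C. The error of a spanning forest

The exponent in Theorem 1 cannot be improved. The proof uses the single-linkage matrix of [4].

**Proposition 4.** *If $\mathcal F$ contains all forests, then the best forest has cost at most $\mathrm{OPT}(S)+(n-1)\log2$.*

*Proof.* Let $T$ be a maximum spanning forest on the pairs with $r_e>0$. For $K\subset V$, let $\mu_K$ be the measure of the set of $s\in[0,1)$ for which $K$ is a component of the graph $\{e:r_e>s\}$. The matrix $Z=\sum_K\mu_K\mathbf 1_K\mathbf 1_K^T$ has unit diagonal and satisfies $z_{ij}\ge r_{ij}$.

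It is the covariance of $X_i=\sum_{K\ni i}\sqrt{\mu_K}\,\xi_K$, with independent standard Gaussians $\xi_K$. The variance of $X_i$ given $X_1,\dots,X_{i-1}$ is at least $\sum_{\min K=i}\mu_K$. This sum equals $1-r_e$ if Kruskal's algorithm first connects $i$ to a smaller vertex when it adds $e\in T$. It equals $1$ if that never happens. Hence $\det Z\ge\prod_{e\in T}(1-r_e)$.

Every $L\in\mathbb L_n^+$ satisfies $\operatorname{tr}(SL)\ge\operatorname{tr}(ZL)$, so $\mathcal J(L)\ge n+\log\det Z$. The forest has cost $n+\sum_{e\in T}\log(1-r_e^2)$. The difference is at most $\sum_{e\in T}\log(1+r_e)$. □

## VII. OTHER ADMISSIBLE FAMILIES

Two monotone families listed in [1] are not block families. Theorem 2 settles both.

**Proposition 5.** *For every $d\ge2$, the graphs of maximum degree at most $d$ form a hard family. Problem 1 is also NP-hard for graphs with at most $k$ edges, when $k$ is part of the input.*

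*Proof.* Let $B$ be cubic. For bounded degree, take a hexagon of optional edges for each vertex $i$, and color its edges alternately red and blue. Match its three red edges with the three edges of $B$ at $i$. For each edge of $B$, with red edges $uv$ and $u'v'$, add the fixed edges $uu'$ and $vv'$. Use the forest model with correlation $\rho$ on these edges. Attach $d-2$ fixed leaves to each hexagon vertex.

The feasible sets are the matchings in the hexagons. By (2), $\tilde U_e=U_e$ for every optional edge, and the only nonzero interactions are $\kappa=\rho^2$ between coupled red edges. Take $c^2=1+\kappa/3$ on red edges and $c=1$ on blue edges. If $I$ indexes the hexagons with three chosen red edges, then $\Phi(A)\le3N+\kappa(|I|-2e(I))$. Equality is attainable for independent $I$, so $\Phi^*=3N+\kappa\alpha(B)$. Apply Corollary 1.

For sparsity, fix the edges of $B$ and let $\Sigma=(I-\rho W)^{-1}$, where $W$ is its adjacency matrix. Join a new free vertex to all vertices of $B$ by optional edges with $c=1$. Choosing the edges to a set $I$ gives the score $|I|-2\rho\,e(I)+O(N^2\rho^2)$. Put $k=|E(B)|+s$. Up to $O(N^2\rho^2)$, the value $\Phi^*$ equals $s$ if $\alpha(B)\ge s$, and is at most $s-2\rho$ otherwise. Theorem 2 transfers this gap to Problem 1. □

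**Remark 1.** Part 1 of Theorem 1 remains true if the graph must also have exactly $J$ connected components, for any fixed $J$, with the minimum read as an infimum. Replace $S$ by $S\oplus I_{J-1}$. By Fischer's inequality, the optimum without this constraint is $\mathrm{OPT}(S)+J-1$. Joining the components on the first $n$ vertices by bridges of vanishing weight approaches this value with exactly $J$ components.

## VIII. CONCLUSION

For block families, one allowed cycle of length at least four together with one forbidden graph makes graph Laplacian learning NP-hard. Unless P = NP, no polynomial time algorithm for such a family improves the worst-case error of a spanning forest by a power of $n$. Theorem 3 shows that longer cycles can be tractable when gluing is not allowed. We have not classified all monotone families. The reductions also use the sign constraints on $L$, so they do not settle the corresponding question for unrestricted precision matrices.

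## APPENDIX

### A. Proof of Theorem 2

We choose large absolute integer constants $C_1,C_2,C_3$, in this order. Put $\delta=\tau/(C_3n^6)$ and $\varepsilon=\delta^2$. Since $\|\Sigma-I\|_2\le1/4$, every symmetric $\Delta$ satisfies $\frac14\|\Delta\|_F^2\le\|\Delta\|^2\le\|\Delta\|_F^2$.

*Construction.* Let $W_0$ be the adjacency matrix of $E_0$ and put $L_0=\Sigma^{-1}-\delta W_0$. This is a feasible GGL whose edge set is exactly $E_0$. Define a symmetric matrix $Y$ whose entries are

- zero on the diagonal and on $E_0$;
- $c_e\|\tilde U_e\|$ on each $e\in E_1$;
- $-C_1n$ on all other pairs, which we call *unused*.

Let $Y'$ be obtained by rounding the entries on $E_1$ to rationals within $\delta$, and set
$$S=L_0^{-1}+\varepsilon Y' .$$
This is computable in polynomial time. We have $\|Y\|_F=O(n^2)$ and $\|L_0^{-1}-\Sigma\|_2=O(\delta n)$, so the eigenvalues of $S$ lie in $[1/2,2]$.

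*Localization.* Write $L=L_0-\varepsilon\Delta$ and $q(\Delta)=\operatorname{tr}(Y\Delta)-\|\Delta\|^2$. On the ball $\|\Delta\|_F\le C_2n^2$, Taylor expansion of the log-determinant gives
$$\frac{\mathcal J(L_0)-\mathcal J(L)}{\varepsilon^2}=\operatorname{tr}(Y'\Delta)-\tfrac12\operatorname{tr}\big((L_0^{-1}\Delta)^2\big)+O(\varepsilon n^6)=q(\Delta)+O(\delta n^6). \tag{6}$$
For large $C_2$ we have $q\le-1$ on the boundary of the ball and outside it. For large $C_3$ the error in (6) is at most $\tau$. Hence $\mathcal J(L)>\mathcal J(L_0)$ on the boundary and, by convexity, outside the ball. Every optimum of Problem 1 therefore lies in the ball.

Inside the ball $L\succ0$, and all entries of $L$ on $E_0$ are negative because $\varepsilon C_2n^2<\delta$. Thus $L$ is feasible exactly when $\Delta$ is nonnegative on the off-diagonal pairs outside $E_0$, and its support on those pairs, together with $E_0$, forms a graph in $\mathcal F$. Let $q^*$ be the maximum of $q$ over all $\Delta$ with these two properties. It is attained in the ball, since $q(0)=0$. By (6),
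$$\left|\varepsilon^{-2}\big(\mathcal J(L_0)-\mathrm{OPT}(S)\big)-q^*\right|\le\tau. \tag{7}$$

*Unused pairs.* Let $\Delta$ attain $q^*$. Unused pairs contribute nonpositively to $\operatorname{tr}(Y\Delta)$. So $q(\Delta)\ge0$ implies $\|\Delta\|^2\le O(n)\|\Delta\|_F$. Hence $\|\Delta\|=O(n)$, with a constant that does not depend on $C_1$.

If $\Delta$ were positive on an unused pair $e$, a small move in the direction $-U_e$ would preserve feasibility. The derivative of $q$ in that direction is $2C_1n+2\langle\Delta,U_e\rangle$, which is positive for large $C_1$. Therefore $\Delta$ vanishes on the unused pairs.

*Evaluation.* It remains to maximize over
$$\Delta=\Delta_0+\sum_{e\in A}w_eU_e/\|\tilde U_e\|,$$
with $A$ feasible, $\Delta_0\in\mathcal U$ and $w\ge0$. The linear term of $q$ does not depend on $\Delta_0$, so optimizing $\Delta_0$ replaces $U_e$ by $\tilde U_e$. Let $K_A$ be the matrix of interactions within $A$, with zero diagonal. Then
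$$q^*=\max_{A\text{ feasible}}\ \max_{w\ge0}\ \big(2c_A^Tw-w^T(I+K_A)w\big).$$
The absolute row sums of $K_A$ are at most $m\bar\kappa\le1/8$. So every entry of $(I+K_A)^{-1}c_A$ is at least $1/2-2/7>0$, and the constraint $w\ge0$ is inactive. The inner maximum equals
$$c_A^T(I+K_A)^{-1}c_A=\Phi(A)+c_A^TK_A(I+K_A)^{-1}K_Ac_A .$$
The last term lies between $0$ and $\frac87\cdot4m\cdot(m\bar\kappa)^2\le5m^3\bar\kappa^2$. Together with (7), this proves the theorem. □

### B. Two auxiliary NP-complete problems

*Problem 2.* We adapt the dummy job construction of Lenstra, Shmoys and Tardos [21]. Take an instance of three-dimensional matching on equally large sets $X,Y,Z$, in which each $x\in X$ lies in $t_x\ge1$ triples. Create a machine for each triple. Create a job of label $+1$ for each element of $Y$, and one of label $-1$ for each element of $Z$. For each $x\in X$, create $t_x-1$ jobs of label $+2$ and $t_x-1$ jobs of label $-2$. Join each job to the triples that contain its element.

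There are twice as many jobs as machines, and the labels sum to zero. In a valid assignment, exactly one triple containing each $x$ receives the labels $\pm1$, and these triples form a perfect matching. Conversely, every perfect matching gives a valid assignment.

To ensure that two machines have at most one common neighbor, replace each adjacency $vj$ by a path $v,j',v',j$. Here $v'$ is a new machine and $j'$ is a new job of label $\lambda_j$. Add a job of label $-\lambda_j$ adjacent only to $v'$. The machine $v'$ must take this job and exactly one of $j,j'$. So $v$ receives $j'$ exactly when $v'$ receives $j$, and the answer is unchanged.

*Exact cover with small intersections.* Replace each triple $\{a,b,c\}$ by six new elements and the five triples
$$\{a,a',a''\},\quad\{b,b',b''\},\quad\{c,c',c''\},\quad\{a',b',c'\},\quad\{a'',b'',c''\}.$$
An exact cover must use either the first three or the last two. These choices correspond to selecting or omitting $\{a,b,c\}$. Any two new triples share at most one element. □
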